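# On the Set of Well-Posed Weights of a Convex Vector Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kettner and Deng proved that a convex vector optimization problem is well-posed if all its weighted-sum problems are. We determine how far this criterion is from having a converse, for problems whose weighted sums attain their minima. With $l\ge2$ objectives and at least $l+1$ variables, the sets of well-posed weights of well-posed problems are exactly the $F_{\sigma\delta}$ subsets of the simplex. Those of ill-posed problems are exactly the proper $F_{\sigma\delta}$ subsets. The examples are unconstrained and $C^\infty$, and the number $l+1$ is optimal. More precisely, we characterize the limiting Hausdorff distance between approximate and exact scalar solution sets as a function of the weight. With nonsmooth objectives, every such function occurs for a problem whose $\epsilon$-weakly efficient sets converge at the rate $O(\sqrt\epsilon)$. This fails at the rate $o(\sqrt\epsilon)$.

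**Keywords** Well-posedness · Weakly efficient solution · Hausdorff distance · Linear scalarization · Convexity

## 1 Introduction

A convex vector optimization problem (CVOP) asks for the simultaneous minimization of finitely many finite convex functions over a nonempty closed convex subset of a Euclidean space. Its weakly efficient solutions are the minimizers of the weighted sums of the objectives. It is therefore natural to compare the stability of the vector problem with that of the weighted sums. This paper makes the comparison for global Tykhonov well-posedness; see [1] for the scalar theory.

Two lines of work suggest that a well-posed CVOP should have many well-posed weighted sums. In the first, well-posedness of a vector problem is characterized through a nonlinear scalarization (see Miglierina, Molho, and Rocca [2]). In the second, well-posedness is shown to be typical under perturbation of the data (see Ioffe and Lucchetti [3] and Rocca [4]). Neither line covers perturbation of the weights alone. For that setting, Klemenc and Scagliotti [5] study an almost-everywhere invariance of the objective values.

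The results closest to ours are those of Deng [6] and Kettner and Deng [7]. Deng showed that well-posedness of all weighted sums implies well-posedness of the CVOP, provided that the set of weakly efficient values is closed. Kettner and Deng removed this proviso. Against a converse, they gave a well-posed problem with one ill-posed weight, whose objective is convex only on the feasible region [7, Example 3.1]. Such an example leaves room for partial converses, and we know of no description of the possible sets of well-posed weights.

We give that description for problems whose weighted sums attain their minima. To each weight we attach its *defect*, the limiting Hausdorff distance between its approximate and exact solution sets. Theorem 3.1 characterizes the defect functions when there are more variables than objectives. By Corollary 3.1, the Kettner–Deng theorem is then the only relation between well-posedness of the CVOP and its set of well-posed weights. Theorem 3.2 shows that even a square-root error bound for the CVOP puts no restriction on the defect. Theorems 3.3 and 3.4 are partial converses, and they show that neither the square-root rate nor the number of variables can be improved.

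## 2 Preliminaries

Throughout, $l\ge 2$, and we consider the CVOP

$$(\mathcal P)\qquad \min F(x)=(f_1(x),\dots,f_l(x))\quad\text{subject to } x\in X\subset\mathbb R^m .$$

Let $\Lambda\subset\mathbb R^l$ be the unit simplex, with vertices $e_1,\dots,e_l$ and affine hull $H$. Topological and measure-theoretic notions for weights are relative to $\Lambda$. Segments are nondegenerate, vector inequalities are componentwise, and $a_+=\max\{a,0\}$.

For $\lambda\in\Lambda$, problem $(\mathcal P(\lambda))$ is to minimize $\lambda^TF$ over $X$. We call $(\mathcal P)$ *solvable* if every $(\mathcal P(\lambda))$ has a solution. This is assumed in [7, Theorem 3.2], and **all problems below are solvable CVOPs**. For $x\in X$ and $\epsilon\ge0$, put

$$p(\lambda)=\min_X\lambda^TF,\qquad \gamma_\lambda(x)=\lambda^TF(x)-p(\lambda),\qquad S_\lambda(\epsilon)=\{x\in X:\gamma_\lambda(x)\le\epsilon\},$$

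$$E(\epsilon)=\{x\in X: F(y)+\epsilon\mathbf 1-F(x)\notin-\operatorname{int}\mathbb R^l_+\ \text{ for all }y\in X\}.$$

We write $S_\lambda=S_\lambda(0)$, and $E=E(0)$ for the weakly efficient set. The function $p$ is concave. A sequence $\{x_n\}\subset X$ is *$\lambda$-minimizing* if $\gamma_\lambda(x_n)\to0$.

**Definition 2.1** [7] Problem $(\mathcal P)$ is *well-posed* if, for $\{x_n\}\subset X$,
$$\operatorname{dist}(F(x_n),F(E))\to0\ \Longrightarrow\ \operatorname{dist}(x_n,E)\to0 .$$
A weight $\lambda$ is *well-posed* if $\operatorname{dist}(x_n,S_\lambda)\to0$ for every $\lambda$-minimizing sequence.

**Theorem 2.1** [8, Theorem 2.1] *For every $\epsilon\ge0$, we have $E(\epsilon)=\bigcup_{\lambda\in\Lambda}S_\lambda(\epsilon)$.*

**Definition 2.2** With Haus denoting Hausdorff distance, the *defects* of a weight and of the vector problem are
$$\kappa(\lambda)=\lim_{\epsilon\downarrow0}\operatorname{Haus}(S_\lambda(\epsilon),S_\lambda),\qquad \kappa_{\mathcal P}=\lim_{\epsilon\downarrow0}\operatorname{Haus}(E(\epsilon),E).$$

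Both limits exist in $[0,\infty]$ by monotonicity. The number $\kappa(\lambda)$ is the largest value of $\limsup_n\operatorname{dist}(x_n,S_\lambda)$ over $\lambda$-minimizing sequences. Thus $\lambda$ is well-posed exactly when $\kappa(\lambda)=0$, as in [7, Theorem 3.1]. Also, $\kappa_{\mathcal P}=0$ implies that $(\mathcal P)$ is well-posed, since $\operatorname{dist}(F(x),F(E))<\epsilon$ gives $x\in E(\epsilon)$ by Theorem 2.1.

**Definition 2.3** A function $\chi:\Lambda\to[0,\infty]$ is *admissible* if it is the pointwise limit of a nonincreasing sequence of lower semicontinuous functions $\Lambda\to[0,\infty]$.

We need three elementary propositions. The case $\epsilon_n=0$ of the last assertion of the first is [7, Lemma A.1].

**Proposition 2.1** *The function $p$ is continuous. For $\epsilon>0$, the function*
$$h_\epsilon(\lambda)=\sup\{\operatorname{dist}(x,S_\lambda):x\in X,\ \gamma_\lambda(x)<\epsilon\}$$
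*is lower semicontinuous. If $\lambda_n\to\lambda$, $\epsilon_n\to0$, and $x_n\in S_{\lambda_n}(\epsilon_n)$, then $\{x_n\}$ is $\lambda$-minimizing.*

*Proof* Let $\lambda_n\to\lambda$. There are $t_n\in[0,1]$ with $t_n\to0$ and $\lambda_n\ge(1-t_n)\lambda$. Hence
$$\lambda_n^TF(x)\ge(1-t_n)\lambda^TF(x)+t_n\min_ip(e_i)\qquad(x\in X).\tag{1}$$
Taking infima shows that $p$ is lower semicontinuous. It is upper semicontinuous as an infimum of linear functions. Putting $x=x_n$ in (1) now gives the last assertion.

By continuity of $p$, the condition $\gamma_\lambda(x)<\epsilon$ is open in $\lambda$, and $\lambda\mapsto S_\lambda$ has a closed graph. So $\lambda\mapsto\operatorname{dist}(x,S_\lambda)$ is lower semicontinuous for each $x$, and hence so is $h_\epsilon$. ∎

**Proposition 2.2** *If $p$ is affine on a segment $[\lambda,\mu]$, then $\kappa$ is constant on its relative interior.*

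*Proof* We have $\gamma_{(1-t)\lambda+t\mu}=(1-t)\gamma_\lambda+t\gamma_\mu$, with both terms nonnegative. So the solution set and the minimizing sequences do not depend on $t\in\,]0,1[$. ∎

**Proposition 2.3** *Let $\lambda\in\operatorname{ri}\Lambda$ and $x^0\in S_\lambda$. There is an affine map $A:\mathbb R^m\to\lambda^\perp$ with $A(x^0)=0$ such that*
$$R(x):=F(x)-F(x^0)-A(x)\ge0,\qquad\lambda^TR(x)=\gamma_\lambda(x)\qquad(x\in X).$$
*Along every $\lambda$-minimizing sequence, $R\to0$ and $F$ is bounded.*

*Proof* The optimality condition gives $\xi_i\in\partial f_i(x^0)$ and a normal vector $\nu$ to $X$ at $x^0$ with $\sum_i\lambda_i\xi_i+\nu=0$. Take $A_i(x)=\langle\xi_i+\nu,x-x^0\rangle$. The last assertion holds because all $\lambda_i$ are positive, while $R\ge0$ and $f_i\ge p(e_i)$ on $X$. ∎

## 3 Main Results

Our first result describes all pairs $(\kappa,\kappa_{\mathcal P})$ with $\kappa_{\mathcal P}$ finite.

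**Theorem 3.1**

(a) *For every solvable CVOP, $\kappa$ is admissible, and $\kappa_{\mathcal P}\le\kappa(\lambda_0)$ for some $\lambda_0\in\Lambda$.*

(b) *Let $m\ge l+1$, let $\chi$ be admissible, and let $0\le c<\infty$ satisfy $c\le\chi(\lambda_0)$ for some $\lambda_0\in\Lambda$. There is a solvable CVOP with $X=\mathbb R^m$ and $C^\infty$ objectives such that $\kappa=\chi$ and $\kappa_{\mathcal P}=c$. It is well-posed if and only if $c=0$. Moreover, $F(E)$ is compact and $\operatorname{Haus}(F(E(\epsilon)),F(E))\to0$ as $\epsilon\downarrow0$.*

*Proof* (a) The functions $h_{1/n}$ of Proposition 2.1 decrease to $\kappa$. Next, choose $x_n\in E(1/n)$ with $\operatorname{dist}(x_n,E)\to\kappa_{\mathcal P}$. By Theorem 2.1, $x_n\in S_{\lambda_n}(1/n)$ for some $\lambda_n$, and we may assume $\lambda_n\to\lambda_0$. Then $\{x_n\}$ is $\lambda_0$-minimizing. Since $S_{\lambda_0}\subset E$, we get $\kappa_{\mathcal P}\le\kappa(\lambda_0)$.

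(b) Adding variables on which $F$ does not depend changes nothing. So we take $m=l+1$ and write $x=(z,s,t)\in H\times\mathbb R\times\mathbb R$. Each $S_\lambda$ will be a planar epigraph from which a sequence of caps has been cut, with depths depending on $\lambda$.

*Step 1: The cuts.* Lemma A.1 in Appendix A provides $z_k\in\Lambda$, $r_k>0$, and $d_k>0$, which we index by the odd positive integers. They satisfy $r_k\to0$, and the functions $\delta_k(z)=d_k(1-\|z-z_k\|^2/r_k^2)$ satisfy
$$\limsup_{k\to\infty,\ k\text{ odd}}\delta_k(\lambda)_+=\chi(\lambda)\qquad(\lambda\in\Lambda).\tag{2}$$
For even $k\ge2$, put $\delta_k\equiv d_k=c$.

Fix a $C^\infty$ convex function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(s)=-\log s$ for $s\ge2$. For $s,\sigma\ge2$, the value $\varphi(s)$ exceeds the tangent at $\sigma$ by $s/\sigma-1-\log(s/\sigma)$. For fixed $d\ge0$, the set on which $\varphi$ exceeds this tangent by at most $d$ is therefore a compact interval that moves to $+\infty$ with $\sigma$. So we can choose $2\le\sigma_k\to\infty$, with tangents $T_k(s)=1-\log\sigma_k-s/\sigma_k$, such that the intervals
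$$J_k=\{s:\varphi(s)-T_k(s)\le d_k\}\qquad(k\ge1)$$
are pairwise disjoint. Define
$$\Theta_0(x)=\varphi(s)-t,\qquad\Theta_k(x)=T_k(s)+\delta_k(z)-t,\qquad V(x)=\sup_{k\ge0}\Theta_k(x)_+ .$$
For $k\ge1$,
$$\Theta_k\le\Theta_0+\delta_k(z)\ \text{ everywhere},\qquad\Theta_k\le\Theta_0\ \text{ if }s\notin J_k.\tag{3}$$
Thus $V$ is finite, and increasing $t$ by $V(x)$ turns $x$ into a zero of $V$.

Fix a $C^\infty$ convex function $\psi$ that vanishes on $]-\infty,0]$, is positive elsewhere, and has $0\le\psi'\le1$. If $c>0$, define also
$$\tau(x)=\frac1{\psi(c)}\sum_{k\ge2\text{ even}}\psi(\Theta_k(x)),\qquad\Psi_q(x)=\|q-\lambda_0\|^2\tau(x)-\|z-q\|^2\quad(q\in\Lambda\cap\mathbb Q^l).$$
The sum is locally finite, because $T_k\to-\infty$ locally uniformly. So $\tau$ is $C^\infty$ and convex. If $c=0$, the $\Psi_q$ are omitted.

*Step 2: The objectives.* Enumerate the $\Theta_k$ $(k\ge0)$ and the $\Psi_q$ as $\Phi_1,\Phi_2,\dots$. For each $j$ there is $b_j\ge0$ such that $\Phi_j+b_j\|z\|^2$ is convex. Then $\psi(\Phi_j)+b_j\|z\|^2$ is convex too, since $0\le\psi'\le1$ and
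$$\nabla^2(\psi\circ\Phi_j)=\psi''(\Phi_j)\nabla\Phi_j\nabla\Phi_j^T+\psi'(\Phi_j)\nabla^2\Phi_j .$$
Put $g=\sum_jw_j\psi(\Phi_j)$, with $w_j>0$ so small that the following hold:

- $w_jb_j\le2^{-j}$;
- the derivatives of $w_j\psi(\Phi_j)$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on $\{\|x\|\le j\}$;
- $w_jd_k\le1/k$ when $\Phi_j$ is the function $\Theta_k$, $k\ge1$.

Then $g\ge0$ is $C^\infty$, and $\|z\|^2+g$ is convex. Since $V=0$ forces $\Psi_q\le0$, the functions $g$ and $V$ have the same zeros. Define
$$f_i(x)=\|z-e_i\|^2+g(x)\qquad(i=1,\dots,l).\tag{4}$$
These functions are convex, and $\lambda^TF=\|z-\lambda\|^2+g+1-\|\lambda\|^2$. So the problem is solvable, and
$$\gamma_\lambda=\|z-\lambda\|^2+g,\quad S_\lambda=\{z=\lambda,\ V=0\},\quad E(\epsilon)=\{\operatorname{dist}(z,\Lambda)^2+g\le\epsilon\}.\tag{5}$$
The assertions about $F(E)$ and $F(E(\epsilon))$ follow from (4) and (5).

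*Step 3: $\kappa\le\chi$.* Let $x_n=(z^n,s_n,t_n)$ be $\lambda$-minimizing, so that $z^n\to\lambda$ and $g(x_n)\to0$. Put $x_n'=(\lambda,s_n,t_n)$. For each fixed $k\ge0$ we have $\Theta_k(x_n)_+\to0$, and hence
$$\Theta_k(x_n')_+\to0.\tag{6}$$
Use (6) for $k\le N$ and (3) for $k>N$, and then let $N\to\infty$. This gives
$$\limsup_n\operatorname{dist}(x_n,S_\lambda)\le\limsup_nV(x_n')\le\limsup_k\delta_k(\lambda)_+=\max\{\chi(\lambda),c\}.\tag{7}$$
The right side is $\chi(\lambda)$ if $c=0$ or $\lambda=\lambda_0$.

Otherwise, $\Psi_q(x_n)_+\to0$ gives
$$\limsup_n\tau(x_n)\le\|\lambda-q\|^2/\|q-\lambda_0\|^2\qquad(q\ne\lambda_0).$$
Letting $q\to\lambda$, we obtain $\tau(x_n)\to0$. Hence (6) holds uniformly over even $k$. Only odd $k$ then contribute to (7), and the bound is again $\chi(\lambda)$.

*Step 4: $\kappa\ge\chi$ and $\kappa_{\mathcal P}\ge c$.* Let $y_k=(\lambda,\sigma_k,\varphi(\sigma_k))$. Then $\Theta_k(y_k)=\delta_k(\lambda)$, and $\Theta_j(y_k)\le0$ for $j\ne k$ by (3).

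For odd $k$, all $\Psi_q(y_k)\le0$, so $g(y_k)\le1/k$. These points therefore form a $\lambda$-minimizing sequence. Since $S_\lambda$ lies in the half-space $\{t\ge T_k(s)+\delta_k(\lambda)\}$,
$$\operatorname{dist}(y_k,S_\lambda)\ge\delta_k(\lambda)_+\,(1+\sigma_k^{-2})^{-1/2}.$$
By (2), $\kappa(\lambda)\ge\chi(\lambda)$.

Now let $c>0$ and $\lambda=\lambda_0$, and let $k$ be even. Then $\tau(y_k)=1$ and all $\Psi_q(y_k)=0$, so again $g(y_k)\le1/k$. This time all of $E$ lies in $\{t\ge T_k(s)+c\}$. Hence $\operatorname{dist}(y_k,E)\ge c(1+\sigma_k^{-2})^{-1/2}$, and $\kappa_{\mathcal P}\ge c$. By (4), $F(y_k)$ converges to a point of $F(E)$, so $(\mathcal P)$ is ill-posed.

*Step 5: $\kappa_{\mathcal P}\le c$.* Take $x_n\in E(1/n)$ with $\operatorname{dist}(x_n,E)\to\kappa_{\mathcal P}$. We may assume $z^n\to\lambda\in\Lambda$, so (6) applies. Along a subsequence, one of three cases occurs.

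- All $s_n$ lie in one fixed $J_k$, or all lie outside $\bigcup_kJ_k$. Then $V(x_n')\to0$ by (3) and (6).
- We have $s_n\in J_{k_n}$ with $k_n$ even. Then $V(x_n')\le\Theta_0(x_n)_++c$ by (3).
- We have $s_n\in J_{k_n}$ with $k_n$ odd and $k_n\to\infty$. For large $n$ there is $\lambda_n\in\Lambda$ within $2r_{k_n}$ of $\lambda$ with $\delta_{k_n}(\lambda_n)\le0$. Indeed, if $\lambda$ itself fails, any weight at distance exactly $2r_{k_n}$ from it works. Then $\lambda_n\to\lambda$ and $V(\lambda_n,s_n,t_n)=\Theta_0(x_n)_+\to0$.

In each case $\kappa_{\mathcal P}\le c$. In particular, $(\mathcal P)$ is well-posed if $c=0$. ∎

Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Corollary 3.1** *Let $m\ge l+1$ and $W\subset\Lambda$.*

(a) *$W$ is the set of well-posed weights of a well-posed solvable CVOP on $\mathbb R^m$ if and only if $W$ is $F_{\sigma\delta}$.*

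(b) *$W$ is the set of well-posed weights of an ill-posed solvable CVOP on $\mathbb R^m$ if and only if $W$ is $F_{\sigma\delta}$ and $W\ne\Lambda$.*

*Proof* The set $\{\kappa=0\}=\bigcap_j\bigcup_n\{h_{1/n}\le1/j\}$ is $F_{\sigma\delta}$. If it equals $\Lambda$, then $(\mathcal P)$ is well-posed, by [7, Theorem 3.2] or by Theorem 3.1(a).

Conversely, write $\Lambda\setminus W=\bigcup_j\bigcap_nU_{j,n}$, with $U_{j,n}$ open and decreasing in $n$. The lower semicontinuous functions $\sup_jj^{-1}1_{U_{j,n}}$ decrease to a function $\chi$ whose zero set is $W$. Apply Theorem 3.1(b), with $c=0$ for (a), and with $\lambda_0\notin W$ and $c=\chi(\lambda_0)$ for (b). ∎

For instance, the well-posed weights of a smooth, unconstrained, well-posed CVOP can be exactly the rational ones, or there can be none at all. By the last sentence of Theorem 3.1(b), the closedness hypothesis of [6] and the image convergence condition (8) of [7] do not prevent this.

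Nor does it help to assume the square-root rate of the strongly convex quadratic problem in [7, Example 3.2].

**Theorem 3.2** *Let $m\ge l+1$, and let $\chi$ be admissible. There is a solvable CVOP with $X=\mathbb R^m$ and possibly nonsmooth objectives such that $\kappa=\chi$ and*
$$\operatorname{Haus}(E(\epsilon),E)\le3\sqrt\epsilon+\epsilon\qquad\text{for all }\epsilon>0.$$

*Proof* Use the cuts above with $c=0$. For odd $k$ put $a_k=r_k^2/d_k$, so that $a_k\le1$ by Lemma A.1. In (4), take
$$g=\max\Big\{(\Theta_0)_+,\ \sup_{k\text{ odd}}a_k\Theta_k\Big\},\qquad\text{where }\ a_k\Theta_k=a_k(T_k(s)-t)+r_k^2-\|z-z_k\|^2 .$$
Then $0\le g\le V$, and $g$ and $V$ have the same zeros. Each $\|z\|^2+a_k\Theta_k$ is affine, so $\|z\|^2+g$ is convex and (5) holds. The condition $g(x_n)\to0$ still forces $\Theta_k(x_n)_+\to0$ for each $k$. Also, $g(y_k)\le r_k^2\to0$ along odd $k$. Thus Steps 3 and 4 give $\kappa=\chi$.

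Let $(z,s,t)\in E(\epsilon)$. Let $z'$ be the projection of $z$ onto $\Lambda$, and let $t'=\max\{t,\varphi(s)\}$. Then $\|z-z'\|\le\sqrt\epsilon$ and $0\le t'-t\le\epsilon$. If $s$ lies in no $J_k$ with $k$ odd, then $(z',s,t')\in E$ by (3).

Suppose that $s\in J_k$ with $k$ odd. Define $\rho\in[0,r_k]$ by $\rho^2=(a_k(T_k(s)-t')+r_k^2)_+$. Then $(\zeta,s,t')\in E$ for every $\zeta\in\Lambda$ with $\|\zeta-z_k\|\ge\rho$. From $a_k\Theta_k(z,s,t')\le\epsilon$ we get
$$\rho\le\|z-z_k\|+\sqrt\epsilon\le\|z'-z_k\|+2\sqrt\epsilon .$$
If $\|z'-z_k\|\ge\rho$, take $\zeta=z'$. Otherwise, take $\zeta$ at distance $\rho$ from $z_k$ on the ray from $z_k$ through $z'$ (through any other weight, if $z'=z_k$). By Lemma A.1, every positive coordinate of $z_k$ is at least $r_k$, so $\zeta\in\Lambda$. In both cases $\|\zeta-z'\|\le2\sqrt\epsilon$, and the bound follows. ∎

At any faster rate, a partial converse of the Kettner–Deng theorem appears. Its proof uses Lemma B.1 from Appendix B.

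**Theorem 3.3** *Suppose that a solvable CVOP has $\kappa(\lambda)<\infty$ for all $\lambda$, and that $\operatorname{Haus}(E(\epsilon),E)=o(\sqrt\epsilon)$ as $\epsilon\downarrow0$. Then every nonempty open subset of $\Lambda$ contains a well-posed weight or a segment on which $p$ is affine.*

*Proof* Let $O$ be a nonempty open set containing no such segment.

Let $\bar x$ be the projection of $x\in X$ onto $S_\mu$, and put $t=\epsilon/(\epsilon+\gamma_\mu(x))$. The point $\bar x+t(x-\bar x)$ has $\gamma_\mu<\epsilon$, and its distance from $S_\mu$ is $t\operatorname{dist}(x,S_\mu)$. Thus
$$\operatorname{dist}(x,S_\mu)\le h_\epsilon(\mu)\,(1+\gamma_\mu(x)/\epsilon).$$
Since $\kappa(\mu)<\infty$, it follows that $h_1(\mu)<\infty$. By Proposition 2.1 and Baire's theorem, $h_1$ is bounded by some $M_0$ on a closed ball $\Omega\subset O\cap\operatorname{ri}\Lambda$. Hence
$$\operatorname{dist}(x,S_\mu)\le M_0(1+\gamma_\mu(x))\qquad(x\in X,\ \mu\in\Omega).\tag{8}$$

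Let $\mu_0$ be the center of $\Omega$, and let $v_0\in F(S_{\mu_0})$. Since $p$ is strictly concave on $\Omega$, the function $p(\mu)-\mu^Tv_0$ vanishes at $\mu_0$ and is negative on the rest of $\Omega$. For small $a>0$, the function $p(\mu)-\mu^Tv_0+a\|\mu-\mu_0\|^2$ therefore attains its maximum over $\Omega$ at an interior point $\lambda$. Every affine function on $H$ has the form $\mu\mapsto\mu^Tv$. So there is $v\in\mathbb R^l$ with
$$p(\lambda)=\lambda^Tv,\qquad p(\mu)\le\mu^Tv-a\|\mu-\lambda\|^2\quad(\mu\in\Omega).\tag{9}$$

Take a $\lambda$-minimizing sequence with $\operatorname{dist}(x_n,S_\lambda)\to\kappa(\lambda)$. By Proposition 2.3, we may assume $F(x_n)\to v'$. Then $\mu^Tv'\ge p(\mu)$ for all $\mu$, with equality at $\lambda$. Lemma B.1(a) gives $M$ and points $\hat x_n\in X$ with $\|\hat x_n-x_n\|\le M$ and $F(\hat x_n)=v$.

Fix $t\in\,]0,1[$, and put $y_n=(1-t)x_n+t\hat x_n$ and $v_t=(1-t)v'+tv$. Then (9) holds with $(v_t,ta)$ in place of $(v,a)$. Convexity gives $\limsup_nF(y_n)\le v_t$, while $\lambda^TF(y_n)\ge\lambda^Tv_t$. Hence $F(y_n)\to v_t$.

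By Lemma B.1(b), $\operatorname{dist}(y_n,S_\lambda)\to0$, so $\kappa(\lambda)\le tM$. As $t$ is arbitrary, $\lambda$ is well-posed. ∎

**Corollary 3.2** *No solvable CVOP, in any dimension, has both $\kappa(\lambda)=1+\|\lambda\|^2$ for all $\lambda$ and $\operatorname{Haus}(E(\epsilon),E)=o(\sqrt\epsilon)$. Thus the order $\sqrt\epsilon$ in Theorem 3.2 is optimal.*

*Proof* This admissible function is finite, positive, and constant on no segment. Apply Theorem 3.3 and Proposition 2.2. ∎

The next example, built on the function used in [7, Example 3.1], shows that Theorem 3.3 needs the finiteness of $\kappa$.

*Example 3.1* Let $X=\{(z,s,t):1\le z\le2,\ t\ge s^2/z\}$ and $F=((z-1)^2,(z-2)^2)$. Then $E(\epsilon)=E=X$, and $p(\lambda)=\lambda_1\lambda_2$ is strictly concave. The set $S_\lambda$ is the section of $X$ at $z=1+\lambda_2$. Every section at a larger $z$ contains points arbitrarily far from it. So $\kappa(\lambda)=\infty$ for all $\lambda\ne e_2$.

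Finally, we show that $l+1$ variables are necessary.

**Theorem 3.4** *For a solvable CVOP with $m\le l$, almost every ill-posed weight lies on a segment of ill-posed weights. In particular, the ill-posed weights cannot form a totally disconnected compact set of positive measure. Hence Theorem 3.1(b), Corollary 3.1, and Theorem 3.2 all fail for $m\le l$.*

*Proof* The concave function $p$ is differentiable along $H$ at almost every $\lambda\in\operatorname{ri}\Lambda$ [9, Theorem 25.5]. Fix such a $\lambda$, a point $x^0\in S_\lambda$, and the map $A$ of Proposition 2.3.

Suppose first that $A$ does not map onto $\lambda^\perp$. Then $\theta^TA\equiv0$ for some nonzero $\theta\in\lambda^\perp$. Put $\theta'=\theta-(\mathbf 1^T\theta)\lambda\ne0$. For small $|t|$, the vector $\mu=\lambda+t\theta'$ lies in $\Lambda$ and satisfies $\mu^TA\equiv0$. Since $R\ge0$, we get $p(\mu)=\mu^TF(x^0)$. By Proposition 2.2, $\kappa$ is constant on a segment centered at $\lambda$.

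Suppose now that $A$ is onto. We show that $\lambda$ is well-posed. The affine set $L=\{A=0\}$ contains $x^0$ and has dimension $m-l+1\le1$. Take a $\lambda$-minimizing sequence with $\operatorname{dist}(x_n,S_\lambda)\to\kappa(\lambda)$.

Each cluster point $v'$ of the bounded sequence $\{F(x_n)\}$ satisfies $\mu^Tv'\ge p(\mu)$ on $\Lambda$, with equality at $\lambda$. So does $F(x^0)$, and differentiability forces $v'=F(x^0)$. Since also $R(x_n)\to0$, we get $A(x_n)\to0$, and thus $\operatorname{dist}(x_n,L)\to0$.

If $\{x_n\}$ has a cluster point, it belongs to $S_\lambda$, so $\kappa(\lambda)=0$. Otherwise, along a subsequence, $x_n=x^0+t_nu+o(1)$ with $t_n\to+\infty$ and $u$ a unit direction of $L$. For fixed $t\ge0$, the points $x^0+(t/t_n)(x_n-x^0)$ eventually lie in $X$, are $\lambda$-minimizing, and converge to $x^0+tu$. So $S_\lambda$ contains the ray $x^0+\mathbb R_+u$, and again $\kappa(\lambda)=0$. ∎

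## 4 Concluding Remarks

For solvable CVOPs with more variables than objectives, well-posedness of the vector problem places no restriction on the set of well-posed weights. Ill-posedness excludes only the whole simplex (Corollary 3.1). The first statement persists under a square-root error bound (Theorem 3.2). Restrictions on the defect do appear at any faster rate (Theorem 3.3) and with fewer variables (Theorem 3.4).

We have not characterized the defect functions that occur when $m\le l$, or those compatible with $\kappa_{\mathcal P}=\infty$.

## Appendix A

The following covering lemma is in the spirit of the Hahn–Sierpiński theorem, by which the convergence sets of sequences of continuous functions are exactly the $F_{\sigma\delta}$ sets (see [10, Sect. 23]).

**Lemma A.1** *Let $\chi$ be admissible. There are sequences $z_k\in\Lambda$, $r_k>0$, and $d_k>0$ such that $r_k\to0$, $r_k^2\le d_k$, every positive coordinate of $z_k$ is at least $r_k$, and*
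$$\limsup_kd_k\big(1-\|\lambda-z_k\|^2/r_k^2\big)_+=\chi(\lambda)\qquad(\lambda\in\Lambda).\tag{10}$$

*Proof* Take lower semicontinuous functions $\chi_n\downarrow\chi$. After adding $2/n$, we may assume $\chi_n\ge\chi+2/n$. For $n\ge1$ and $1\le j\le n^2$, consider the open set $U=\{\chi_n>j/n\}$. If $U\ne\Lambda$, it is the union of the compact sets
$$C_i=\{z\in\Lambda:2^{-i}\le\operatorname{dist}(z,\Lambda\setminus U)\le2^{1-i}\}\qquad(i\ge0).$$
If $U=\Lambda$, use the single set $C_0=\Lambda$.

For $z\in C_i$, choose $r(z)>0$ smaller than $2^{-i-1}/n$ and than every positive coordinate of $z$. Cover $C_i$ by finitely many open balls $B(z,r(z)/n)$ of $\Lambda$. Record the corresponding balls $B(z,r(z))$, with *stage* $n$ and *depth* $j/n$. For fixed $(n,j)$, the recorded balls lie in $U$, and each weight belongs to only finitely many of them.

Enumerate all recorded balls as $B(z_k,r_k)$, with depths $d_k$. There are infinitely many, since $U=\Lambda$ when $j=1$. Only finitely many radii exceed any given positive number, so $r_k\to0$. At stage $n$ we have $r_k^2\le1/n\le d_k$.

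Suppose $\chi(\lambda)<b<\infty$. For large $n$, every ball of stage $n$ containing $\lambda$ has depth less than $\chi_n(\lambda)<b$. Only finitely many balls of the earlier stages contain $\lambda$. This proves "$\le$" in (10).

For each $n$, the largest $j\le n^2$ with $j/n<\chi_n(\lambda)$ satisfies $j/n\ge\min\{n,\chi(\lambda)\}$. Some ball of stage $n$ and depth $j/n$ has $\|\lambda-z_k\|<r_k/n$. Its term in (10) is at least $(1-n^{-2})\min\{n,\chi(\lambda)\}$. This proves "$\ge$". ∎

## Appendix B

**Lemma B.1** *Let $\Omega\subset\operatorname{ri}\Lambda$ be a closed ball on which (8) holds. Suppose that (9) holds for some $\lambda\in\operatorname{int}\Omega$, $v\in\mathbb R^l$, and $a>0$.*

(a) *For every $b$ there is $M$ with the following property. If $y\in X$ and $\|F(y)\|\le b$, then $X_y=\{x\in X:\|x-y\|\le M\}$ meets every $S_\mu$, $\mu\in\Omega$, and contains a point $\hat x$ with $F(\hat x)=v$.*

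(b) *Suppose also that $\operatorname{Haus}(E(\epsilon),E)=o(\sqrt\epsilon)$. If $y_n\in X$ and $F(y_n)\to v$, then $\operatorname{dist}(y_n,S_\lambda)\to0$.*

*Proof* (a) The first assertion follows from (8), since $p$ is bounded. So the concave function $\tilde p(\mu)=\min_{X_y}\mu^TF$ equals $p$ on $\Omega$. By (9), $\tilde p(\mu)-\mu^Tv$ has a local, hence global, maximum $0$ at $\lambda$. By separation, $v$ belongs to the closed convex set $F(X_y)+\mathbb R^l_+$. Thus $F(\hat x)\le v$ for some $\hat x\in X_y$. Equality holds because $\lambda^TF(\hat x)\ge\lambda^Tv$ and all $\lambda_i>0$.

(b) By concavity of $p$, we may decrease $a$ so that (9) holds on all of $\Lambda$. By (a), there is $x^0\in S_\lambda$ with $F(x^0)=v$. Take $A$ and $R$ from Proposition 2.3, and write $\gamma=\gamma_\lambda$. Then $\gamma(y_n)\to0$ and $A(y_n)\to0$.

For $\mu\in\Lambda$ and $x\in S_\mu$, inequality (9) gives
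$$0\le\mu^TR(x)\le(\lambda-\mu)^TA(x)-a\|\mu-\lambda\|^2.\tag{11}$$
Hence $\|\mu-\lambda\|\le\|A(x)\|/a$ and $\mu^TR(x)\le\|A(x)\|^2/(4a)$. If $\mu\ge\lambda/2$, then $\gamma(x)\le2\mu^TR(x)$. Consequently,
$$x\in E,\quad\|A(x)\|\le\tfrac a2\min_i\lambda_i\quad\Longrightarrow\quad\gamma(x)\le\frac{\|A(x)\|^2}{2a}.\tag{12}$$

Put $K=8/a$. Call a pair $(D,\rho)$ *good for* $y\in X$ if, for every unit vector $\theta\in\lambda^\perp$, there is $x\in X$ with
$$\|x-y\|\le D,\qquad\gamma(x)\le K\rho^2,\qquad\theta^TA(x)\ge\rho.$$
The first two conditions define a compact convex set. For a good pair, separation shows that its image under $A$ contains the ball of radius $\rho$ about $0$ in $\lambda^\perp$. So we may require $A(x)=\rho\theta$.

*The initial pair.* Take $M$ from (a) for the bounded sequence $\{F(y_n)\}$. We claim that, for every sufficiently small $\rho_0>0$, the pair $(M,\rho_0)$ is good for all $y_n$.

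Given $\theta$, let $\theta'=\theta-(\mathbf 1^T\theta)\lambda$, so that $1\le\|\theta'\|^2\le1+l$. For small $\rho_0$, uniformly in $\theta$, the weight $\mu=\lambda-(\rho_0/a)\theta'$ lies in $\Omega$ and satisfies $\mu\ge\lambda/2$. Choose $x\in S_\mu\cap X_{y_n}$ and put $\beta=\theta^TA(x)$. By (11), $\beta\ge\rho_0$ and $\gamma(x)\le2\rho_0\beta/a$.

The point $\hat x\in X_{y_n}$ from (a) has $\gamma(\hat x)=0$, so $R(\hat x)=0$ and $A(\hat x)=0$. Thus $\hat x+(\rho_0/\beta)(x-\hat x)$ lies in $X_{y_n}$ and has $\theta^TA=\rho_0$ and $\gamma\le2\rho_0^2/a$. The claim follows.

*Halving the scale.* By the rate assumption, we can fix $\rho_0\le\frac a4\min_i\lambda_i$ so small that the following also holds. Whenever $0<\rho\le\rho_0$, $\tilde x\in X$, and $\gamma(\tilde x)\le K\rho^2$, there is $x'\in E$ with
$$\|x'-\tilde x\|\le\rho/10,\qquad\|A(x')-A(\tilde x)\|\le\rho/10.\tag{13}$$
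Let $(D,\rho)$ be good for $y$, with $\rho\le\rho_0$. Then:

1. The pair $(D+\rho,\rho/2)$ is good for $y$.
2. If $\|A(y)\|\le\rho/10$ and $\gamma(y)\le K\rho^2$, then $(\frac34D+\rho,\rho/2)$ is good for $y$.

To see this, fix $\theta$ and take $x$ from the definition with $A(x)=\rho\theta$. Apply (13) to $\tilde x=x$ for rule 1, and to $\tilde x=\frac34x+\frac14y$ for rule 2. In both cases $x'$ lies within the required distance of $y$, and $\theta^TA(x')\ge\rho/2$ and $\|A(x')\|\le2\rho$. By (12), $\gamma(x')\le2\rho^2/a=K(\rho/2)^2$.

*Conclusion.* Put $\rho_j=2^{-j}\rho_0$, $D_0=M$, and $D_{j+1}=\frac34D_j+\rho_j$. Then $D_j\to0$. Fix $j$. For all large $n$, rule 2 applies $j$ times, so $(D_j,\rho_j)$ is good for $y_n$. By rule 1, $(D_j+2\rho_j,\rho_i)$ is then good for $y_n$ for every $i\ge j$. Letting $i\to\infty$ and using compactness, we find a point of $S_\lambda$ within $D_j+2\rho_j$ of $y_n$. Since $j$ is arbitrary, $\operatorname{dist}(y_n,S_\lambda)\to0$. ∎
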